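# Hardness Bounds for Well-Conditioned Sparse Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best $N$-term solution of a least squares or kernel ridge regression problem can be matched efficiently with $O(\kappa N)$ terms, where $\kappa$ is the condition number of the Hessian. We prove that this order is optimal unless P = NP. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\kappa$, the task is NP-hard with $c\kappa N$ terms. This proves a conjecture of Axiotis and Sviridenko assuming only P ≠ NP. For the one-sided condition number in Natarajan's bound, we also locate the exact threshold between tractable and NP-hard trade-offs of sparsity and error. The lower bounds are worst case, with the kernel matrix given as part of the input.

## 1 Introduction

The posterior mean of a Gaussian process is a combination of one kernel function per observation. A standard way to reduce its cost is to keep only a few of them. Since the best $N$ functions are hard to find, one allows a larger number and tries to do as well as the best $N$.

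It was shown in [Natarajan, 1995], and more sharply in [Zhang, 2002], that greedy selection does nearly as well with about $\rho N$ terms, up to a logarithmic factor. Here $\rho$ measures how far the basis functions are from orthogonal. Zhang's paper closes by noting that matching lower bounds are missing. We ask whether such a factor is necessary for every efficient algorithm.

Suppose that an algorithm may use $LN$ terms and lose a factor $C$ in accuracy. The parameters $L,C\ge1$ and the bounds on the condition numbers are fixed constants. We prove the following.

1. Let the Hessian have condition number at most $\kappa$. Obtaining a fraction $1/C$ of the best $N$-term decrease of the objective is NP-hard if $LC\le c\kappa$. It takes polynomial time if $LC>\kappa$ and $L>1$. This is our main result.
2. Let Natarajan's parameter be at most $r$. Obtaining $C$ times the best $N$-term error is NP-hard if $LC<r$. It takes polynomial time if $LC>r$ and $L>1$.
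3. With condition number at most $\kappa$, the error version is NP-hard if $LC\log^2(2L)\le c\kappa$.

The algorithms in items 1 and 2 incur an arbitrarily small additive error.

Section 2 reviews earlier results and Section 3 fixes notation. Section 4 gives the algorithms, including one that removes the logarithm and the loss of accuracy from Zhang's bound. The main lower bound is proved in Section 5, and the other two are stated in Section 6. Section 7 compares the results and Section 8 lists what remains open.

## 2 Previous work

The sampling argument of Maurey [Pisier, 1981] and its greedy versions [Jones, 1992, Barron, 1993] give error $O(1/k)$ with $k$ terms for targets in a convex hull. Zhang [2002] showed that the same averaging principle gives Natarajan's bound. He also replaced Natarajan's parameter by a smaller one attached to the support of the comparison vector.

Bounds in terms of restricted condition numbers followed in [Shalev-Shwartz et al., 2010]. Sparsity $O(\kappa N)$ without a logarithm was obtained in [Liu and Barber, 2020, Axiotis and Sviridenko, 2021].

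The classical hardness results [Natarajan, 1995, Foster et al., 2015] do not control the conditioning. Axiotis and Sviridenko [2021, Conjecture 27] conjectured that no polynomial time algorithm can replace $\kappa$ by $\kappa^{1-\delta}$. The closest work to ours is [Lin et al., 2026], which proves this for the restricted condition number, assuming a form of the Small-Set Expansion hypothesis. We assume only P ≠ NP, obtain a linear lower bound, and control the entire spectrum of the Hessian.

Several of our ingredients are known:

- Tensor powers amplify sparsity gaps for exact solutions of linear equations [Dumer et al., 2003, Bhattiprolu and Lee, 2024]. Our main task is to prove a Euclidean estimate for approximate solutions whose leading constant does not depend on the power.
- The encoding of label cover by linear equations goes back to [Arora et al., 1997].
- Algorithm 1 combines the perspective relaxation [Frangioni and Gentile, 2006, Pilanci et al., 2015] with a variant of pipage rounding [Ageev and Sviridenko, 2004].
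- Algorithm 2 takes from Axiotis and Sviridenko the idea of removing a randomly chosen coordinate from a regularizer.

## 3 Preliminaries

### 3.1 Sparse quadratic minimization

An instance consists of an integer $N\ge1$ and a function
$$R(\alpha)=R(0)-2z^T\alpha+\alpha^TH\alpha,\qquad \alpha\in\mathbb R^n, \tag{1}$$
with rational coefficients and $H$ positive definite. Define the *error* and the *gain* by
$$\Delta R(\alpha)=R(\alpha)-\min R,\qquad G(\alpha)=R(0)-R(\alpha).$$
Let $\|\alpha\|_0$ be the number of nonzero coordinates. Let $E_N$ be the least error, and $G_N$ the largest gain, subject to $\|\alpha\|_0\le N$.

**Definition 3.1** *Consider an algorithm that receives an instance and $\epsilon>0$, and returns $\alpha$ with $\|\alpha\|_0\le LN$. It is an $(L,C)$-error algorithm if always $\Delta R(\alpha)\le CE_N+\epsilon$. It is an $(L,C)$-gain algorithm if always $G(\alpha)\ge G_N/C-\epsilon$.*

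For $C=1$ the two notions coincide. We use three measures of conditioning:
$$\rho_S(H)=\max_{\alpha\ne0}\frac{\sum_{j\in S}H_{jj}\alpha_j^2}{\alpha^TH\alpha},\qquad \rho(H)=\rho_{\{1,\dots,n\}}(H),\qquad \kappa(H)=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}.$$
The first is Zhang's and the second is Natarajan's. They satisfy $\rho_S\le\rho\le\kappa$. Restricted condition numbers, which test $H$ only on sparse vectors, are also at most $\kappa(H)$. All fixed parameters below are rational.

### 3.2 Kernel formulation

For a kernel matrix $K$, responses $y$ and a ridge parameter $\lambda>0$, the objective in [Zhang, 2002] is
$$\frac1{2n}\|K\alpha-y\|^2+\frac\lambda2\alpha^TK\alpha. \tag{2}$$
It has the form (1), with $H'=\frac\lambda2\big(K+\frac{K^2}{\lambda n}\big)$ and $z'=\frac{Ky}{2n}$. The converse holds up to a small distortion.

**Proposition 3.1** *Fix $\lambda>0$. Given $H$, one can compute a positive definite $K$ and $\tau>0$ such that $\tau H\preceq H'\preceq(1+1/n)\tau H$. Any rational $z'$ can then be obtained by a choice of $y$.*

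*Proof.* Take $K=\lambda H/\operatorname{tr}H$. Then $K\preceq\lambda I$, so $K^2/(\lambda n)\preceq K/n$. Take $y=2nK^{-1}z'$. □

The best gain on a support $S$ is $z_S^TH_{SS}^{-1}z_S$. Hence $z'=z$ preserves all these gains, and $z'=H'H^{-1}z$ preserves all errors, up to a common scale and a factor $1+1/n$. The numbers $\rho$ and $\kappa$ change by at most that factor. Our three hardness theorems therefore hold for (2) with any fixed $\lambda$, after reducing their absolute constants.

### 3.3 Known results used below

**(F1)** [Arora et al., 1998, Feige, 1998]. Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses.

**(F2)** [Raz, 1998], applied to (F1). A label cover instance is a regular bipartite graph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. Labels $a_u,a_v$ satisfy $e$ if $\pi_e(a_u)=a_v$. For each fixed $s\in(0,1/2]$, with $|\Sigma|\le s^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $s$ of the edges. (Duplicating vertices makes the two sides equal in size and degree.)

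**(F3)** [Harper, 1964]. A set of $s$ vertices of the cube $\{0,1\}^m$ spans at most $\frac12s\log_2s$ edges.

**(F4)** [Loomis and Whitney, 1949]. For a finite set $X$ of $m$-tuples, one of the $m$ projections that delete a coordinate has an image of size at least $|X|^{1-1/m}$.

## 4 Sparse regression algorithms

In this section we assume $H_{jj}\le1$. If $\rho(H)<r$, a rational rescaling of the coordinates gives both this and $H\succeq I/r$. We begin with a rounding lemma.

**Lemma 4.1** *Given $x\in\mathbb R^n$, $p\in(0,1]^n$ and $\eta>0$, one can find in polynomial time a vector $\alpha$ with*
$$\|\alpha\|_0\le\sum_jp_j+1+\frac1\eta,\qquad R(\alpha)\le R(x)+(1+\eta)\sum_jx_j^2\Big(\frac1{p_j}-1\Big).$$

*Proof.* Put $u_j=x_j/p_j$. For $s\in[0,1]^n$ let
$$\Psi(s)=R(u_1s_1,\dots,u_ns_n)+(1+\eta)\sum_ju_j^2s_j(1-s_j).$$
Start at $s=p$, where $\Psi$ equals the claimed bound. Let $F=\{j:0<s_j<1\}$.

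Along the direction $e_i-e_j$, the function $\Psi$ is quadratic with leading coefficient at most $-2H_{ij}u_iu_j-\eta(u_i^2+u_j^2)$. Since $u_F^TH_{FF}u_F\ge0$, the sum of these numbers over the pairs in $F$ is at most $(1-\eta(|F|-1))\|u_F\|^2$.

Thus, while $|F|\ge1+1/\eta$, some pair in $F$ gives a concave direction. Move to the better endpoint of the feasible segment. This preserves $\sum_js_j$, does not increase $\Psi$, and shrinks $F$. At the end set $\alpha_j=u_js_j$. □

**Algorithm 1** *(Relax and round)*

1. Let $\Pi(x,p)=\frac1r\sum_jx_j^2(1/p_j-1)$. Minimize $R(x)+\Pi(x,p)$ to accuracy $\epsilon/C$ over $x$ and $p\in(0,1]^n$ with $\sum_jp_j\le N$.
2. Define $p'$ by $\frac1{p'_j}-1=\frac{C}{(1+\eta)r}\big(\frac1{p_j}-1\big)$.
3. Apply Lemma 4.1 to $(x,p')$ for the error criterion, or to $(x/C,p')$ for the gain criterion.

**Theorem 4.1** *Suppose that $H_{jj}\le1$, $H\succeq I/r$ and $1\le C\le r$. Algorithm 1 runs in polynomial time and uses at most $(1+\eta)rN/C+1+1/\eta$ terms. Its two versions give $\Delta R(\alpha)\le CE_N+\epsilon$ and $G(\alpha)\ge G_N/C-\epsilon$, respectively.*

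*Proof.* Step 1 is a second-order cone program, because $R(x)-\|x\|^2/r$ is a convex quadratic. Its infimum is at most $R(\bar\alpha)$ for each $N$-sparse $\bar\alpha$: let $p$ tend to the indicator of the support.

Since $(1+\eta)r/C\ge1$, we have $p'_j\le(1+\eta)rp_j/C$. This gives the number of terms.

For $(x,p')$, the additional term in Lemma 4.1 is $C\Pi$. Hence
$$\Delta R(\alpha)\le\Delta R(x)+C\Pi\le C(\Delta R(x)+\Pi)\le CE_N+\epsilon.$$
For $(x/C,p')$ it is $\Pi/C$, and $G(x/C)\ge G(x)/C$. Hence $G(\alpha)\ge(G(x)-\Pi)/C\ge G_N/C-\epsilon$. □

**Corollary 4.1** *Fix $L>1$, $C\ge1$ and $r<LC$. On instances with $\rho(H)\le r$, there are polynomial time $(L,C)$-error and $(L,C)$-gain algorithms.*

*Proof.* Take $r'$ slightly above $r$, replace $C$ by $\min(C,r')$, and take $\eta$ small. Theorem 4.1 then uses at most $LN$ terms unless $N$ is bounded by a constant. In that case enumerate the supports. □

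Algorithm 1 needs a lower bound on all of $H$. The next method needs only Zhang's condition on the unknown support.

**Algorithm 2** *(Adaptive 1-norm regularization)*

Let $k=\lceil(r+2\sqrt r)N\rceil$ and $U=\emptyset$. Perform the following round $\lfloor2(\sqrt r+2)N\rfloor+1$ times, and return the best vector recorded.

1. Find the minimizer $x$ of $R(x)+\|x_{U^c}\|_1^2/k$, and let $b=\|x_{U^c}\|_1$.
2. Record a vector $\alpha$ with at most $|U|+k$ terms and $R(\alpha)\le R(x)+b^2/k$.
3. If $b>0$, add to $U$ one index $j\notin U$, drawn with probability $|x_j|/b$.

Step 1 is a convex quadratic program. Step 2 is Maurey's argument: replace $x_{U^c}$ by the mean of $k$ independent vectors $b\operatorname{sign}(x_j)e_j$, with $j$ drawn as in step 3. The result has mean $x$, so the expected increase of $R$ is at most $b^2/k$. The method of conditional expectations makes this step deterministic.

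**Theorem 4.2** *Let $H_{jj}\le1$. Let $\bar\alpha$ have support $S$ with $|S|\le N$, and suppose that $h^THh\ge\|h_S\|^2/r$ for all $h$. Algorithm 2 uses at most $(\sqrt r+2)^2N+1$ terms, and $R(\alpha)\le R(\bar\alpha)$ with probability at least $1/2$.*

*Proof.* In any round, optimality gives $\nabla R(x)=-(2b/k)\sigma$, where $\sigma_U=0$, $\|\sigma\|_\infty\le1$, and $\sigma_jx_j=|x_j|$ outside $U$. Put $h=\bar\alpha-x$ and $b'=\|x_{S\setminus U}\|_1$. Then
$$R(\bar\alpha)-R(x)\ge\sum_{j\in S}\Big(\frac{h_j^2}r-\frac{2b}k|h_j|\Big)+\frac{2b}k(b-b')\ge-\frac{rNb^2}{k^2}+\frac{2b}k(b-b').$$

Let $\theta=1/(\sqrt r+2)$, so that $rN/k\le1-2\theta$. If $b'\le\theta b$, the right side is at least $b^2/k$, and the round succeeds.

Otherwise step 3 adds a new element of $S$ with probability greater than $\theta$. The expected number of such rounds is therefore at most $N/\theta$. There are more than $2N/\theta$ rounds, so Markov's inequality completes the proof. □

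## 5 A lower bound linear in the condition number

We construct a subspace that contains a sparse 0/1 vector when a given formula is satisfiable. In the opposite case, sparse vectors with a large coordinate sum will be far from the subspace.

Take a formula as in (F1), and add two new Boolean variables for each clause. Call the old and new variables *sites*, and let $q$ be their number. An assignment $(a_v)$ *selects* the points $(v,a_v)$ of $\Omega=[q]\times\{0,1\}$.

Associate five points with each clause: the three that make its literals true, and the points $(v,1)$ for its two new sites. If the clause is true, the new sites can be set so that exactly three of the five points are selected. If it is false, at most two are selected.

Each site occurs in at most five clauses, and there are $5q/13$ clauses. In the second case of (F1), which we call the *negative case*, every assignment therefore falsifies at least $\gamma q$ clauses. Here $\gamma\in(0,1]$ is an absolute constant. Fix an integer $B\ge22/\gamma$.

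Let $V\subset\mathbb R^\Omega$ consist of the vectors $g$ for which there is a number $t$ such that
$$g(v,0)+g(v,1)=t\quad\text{for every site }v, \tag{3}$$
and the sum of $g$ over the five points of every clause is $3t$.

For an integer $J\ge1$ to be chosen later, put
$$m=2BJ^2,\qquad N=q^m,\qquad W=V^{\otimes m}\subset\mathbb R^{\Omega^m}.$$
Let $P$ be the orthogonal projector onto $W$, and let $d(x)=\|x-Px\|$. For fixed $m$, the matrix $P$ is rational and computable in polynomial time.

We write points of $\Omega^m$ as $(v,a)$, with $v\in[q]^m$ and $a\in\{0,1\}^m$, and use three terms:

- A *cell* is a tuple $v\in[q]^m$. There are $N$ cells.
- A *row* in direction $i$ is a set of $q$ cells that agree outside coordinate $i$.
- A *line* in direction $i$ is a copy of $\Omega$ obtained by fixing $v_j$ and $a_j$ for all $j\ne i$.

The restriction of a vector in $W$ to any line lies in $V$. Our first lemma concerns a single line.

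**Lemma 5.1** *Assume the negative case. Let $f\in\mathbb R^\Omega$ have $s$ nonzero entries and distance $\delta$ from $V$. Let $T\subset[q]$ satisfy $|T|\le\gamma q/10$, and put $b_v=\min(|f(v,0)|,|f(v,1)|)$. Then*
$$\sum_{v\notin T}\big(|f(v,0)|+|f(v,1)|\big)\le B\Big(\sqrt s\,\delta+\sum_{v\notin T}b_v\Big).$$

*Proof.* Let $g$ be the projection of $f$ onto $V$, with $t$ as in (3). Put $\xi_v=\sum_a|f(v,a)-g(v,a)|$, so that $\sum_v\xi_v^2\le2\delta^2$. Put $b=\sum_{v\notin T}b_v$. At every site,
$$|f(v,0)|+|f(v,1)|\le|f(v,0)+f(v,1)|+2b_v\le|t|+\xi_v+2b_v.$$
Sum over the sites outside $T$ at which $f$ does not vanish. The left side of the lemma is then at most
$$\min(s,q)|t|+\sqrt{2s}\,\delta+2b. \tag{4}$$

If $s\le q/2$, then $f$ vanishes on at least $q/2$ sites, and $\xi_v\ge|t|$ on each of them. Thus $st^2\le qt^2/2\le2\delta^2$, which gives $s|t|\le\sqrt{2s}\,\delta$.

If $s>q/2$, choose $a_v$ to maximize $|f(v,a)|$. By (3), for both values of $a$,
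$$\big|g(v,a)-t\,\mathbf 1[a=a_v]\big|=|g(v,1-a_v)|\le b_v+\xi_v.$$
This assignment falsifies at least $\gamma q/2$ clauses that avoid $T$. In each of them at most two points are selected, while the sum of $g$ is $3t$. So $|t|$ is at most the sum of $b_v+\xi_v$ over its five sites. Adding over these clauses gives
$$\frac{\gamma q}2|t|\le5\big(b+\sqrt{2q}\,\delta\big)\le5\big(b+2\sqrt s\,\delta\big).$$
In both cases, (4) gives the claim. □

Now fix $x\in\mathbb R^{\Omega^m}$ with $\|x\|_0\le LN$. For each cell define
$$S_v=\{a:x(v,a)\ne0\},\qquad s_v=|S_v|,\qquad t(v)=\sum_ax(v,a).$$
Consider the thresholds $\ell_j=2^{J^2+jJ}$ for $0\le j\le J$. For some $j\ge1$, the cells with $\ell_{j-1}<s_v\le\ell_j$ contain at most $LN/J$ nonzero entries in total. Fix such a $j$ and put $\ell=\ell_j$.

Call a cell *heavy* if $s_v>\ell$, and *light* otherwise. The set $T$ of heavy cells satisfies
$$|T|\le LN/\ell\le LN\,2^{-J^2-J}. \tag{5}$$

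The support in a light cell is too small to contain many edges of the cube. This controls the numbers $b_v$ of Lemma 5.1.

**Lemma 5.2** *In the negative case, the mass $M=\sum_{v\notin T}\sum_a|x(v,a)|$ satisfies*
$$M\le\sqrt{LN}\,\Big(2B\,d(x)+\sqrt{2B/J}\,\|x\|\Big).$$

*Proof.* Let $\beta_i$ be the sum of $\min(|x(v,a)|,|x(v,a')|)$ over all light cells $v$ and all cube edges $\{a,a'\}$ in direction $i$. Apply (F3) to the level sets $\{a:|x(v,a)|>u\}$ and integrate over $u>0$. This gives
$$\sum_{i=1}^m\beta_i\le\tfrac12(\log_2\ell)M\le J^2M.$$
Fix a direction $i$ with $\beta_i\le J^2M/m=M/(2B)$.

Call a row in this direction *crowded* if it has more than $\gamma q/10$ heavy cells. By (5), crowded rows contain at most $10LN/(\gamma\ell)$ cells. Among their light cells, count separately those with $s_v>\ell2^{-J}$ and those with $s_v\le\ell2^{-J}$. Together they contain at most
$$\frac{LN}J+\frac{10LN}{\gamma2^J}\le\frac{B\,LN}{2J}$$
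nonzero entries. Their contribution to $M$ is therefore at most $\sqrt{BLN/(2J)}\,\|x\|$.

Apply Lemma 5.1 to each line in direction $i$ over a row that is not crowded, excluding the sites of the heavy cells. These lines are disjoint, so their support sizes add up to at most $LN$. Their squared distances from $V$ add up to at most $d(x)^2$, since $Px$ lies in $V$ on every line. By the Cauchy–Schwarz inequality,
$$M\le\sqrt{BLN/(2J)}\,\|x\|+B\sqrt{LN}\,d(x)+B\beta_i.$$
The last term is at most $M/2$, which proves the lemma. □

The heavy cells form an exponentially small set. We compare their sums with those of other cells by means of a flow with bounded congestion.

**Lemma 5.3** *The heavy cells satisfy*
$$\sum_{v\in T}t(v)\le\sqrt{LN}\,\big(16B\,d(x)+L2^{-J}\|x\|\big).$$

*Proof.* Call two cells adjacent if they lie in a common row. Put $\mu=L2^{-J}$. Form a network with an entry node and an exit node for each cell, and with the following arcs:

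- from the source to the entry of each heavy cell, with capacity 1;
- from the entry of each cell to its exit, with capacity $4B$;
- from each exit to the entries of adjacent cells, with infinite capacity;
- from each exit to the sink, with capacity $\mu$.

We claim that there is a flow of value $|T|$. Consider a cut of finite capacity. Let $Y$ be the set of cells whose entry is on the source side. Let $X\subset Y$ be the set of cells with both nodes on that side. Every row that meets $X$ is contained in $Y$, and the capacity of the cut is at least
$$|T\setminus Y|+4B|Y\setminus X|+\mu|X|.$$
If $|X|\ge2^{-J^2}N$, the last term is at least $|T|$ by (5). Otherwise (F4) gives
$$|Y|\ge q|X|^{1-1/m}\ge2^{J^2/m}|X|\ge\Big(1+\frac1{3B}\Big)|X|.$$
Then $|Y|\le4B|Y\setminus X|$, and the capacity is again at least $|T|$. The claim follows from the max-flow min-cut theorem.

For an ordered pair $e=(v,w)$ of adjacent cells, let $\phi_e\ge0$ be the flow from $v$ to $w$. At every cell, $\sum_{e\ni v}\phi_e\le8B$. Let $\mu_w\le\mu$ be the flow from $w$ to the sink. Conservation of flow gives
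$$\sum_{v\in T}t(v)=\sum_{e=(v,w)}\phi_e\,\big(t(v)-t(w)\big)+\sum_w\mu_w\,t(w). \tag{6}$$
The last sum is at most $\mu\|x\|_1\le\mu\sqrt{LN}\|x\|$.

Suppose that $e=(v,w)$ has direction $i$. Let $\Lambda_e$ be the closure of $S_v\cup S_w$ under flipping bit $i$, so that $|\Lambda_e|\le2(s_v+s_w)$. Define
$$\nu_e=\mathbf 1_{\{v\}\times\Lambda_e}-\mathbf 1_{\{w\}\times\Lambda_e}.$$
Then $\nu_e^Tx=t(v)-t(w)$. Equation (3), applied on lines in direction $i$, shows that $\nu_e\perp W$.

With $\nu=\sum_e\phi_e\nu_e$, the first sum on the right of (6) is thus $\nu^Tx\le\|\nu\|\,d(x)$. The Cauchy–Schwarz inequality within each cell gives
$$\|\nu\|^2\le\sum_v8B\sum_{e\ni v}\phi_e|\Lambda_e|\le32B\sum_{e=(v,w)}\phi_e(s_v+s_w)\le256B^2LN.$$
Substitution into (6) proves the lemma. □

In both lemmas, the coefficient of $d(x)$ is independent of $J$. This is what makes the next bound linear.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Fix $L,C,\kappa\ge1$ with $LC\le c\kappa$. Unless P = NP, there is no polynomial time $(L,C)$-gain algorithm for instances with $\kappa(H)\le\kappa$.*

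*Proof.* Let $c=1/(2592B^2)$, so that $\kappa\ge2$. Choose $J$ so large that $\eta=\sqrt{2B/J}+L2^{-J}$ satisfies $L\eta^2\le1/(4C)$. Consider
$$R(x)=\|x-\mathbf 1\|^2+(\kappa-1)\,d(x)^2. \tag{7}$$
Here $H=I+(\kappa-1)(I-P)$, whose eigenvalues are $1$ and $\kappa$. The gain is
$$G(x)=2\cdot\mathbf 1^Tx-\|x\|^2-(\kappa-1)d(x)^2.$$

If the formula is satisfiable, the indicator $f$ of the points selected by a suitable assignment lies in $V$. Then $f^{\otimes m}\in W$ is a 0/1 vector with $N$ ones. Hence $G_N\ge N$.

In the negative case, Lemmas 5.2 and 5.3 show that every $x$ with $\|x\|_0\le LN$ satisfies
$$\mathbf 1^Tx\le\sqrt{LN}\,\big(18B\,d(x)+\eta\|x\|\big). \tag{8}$$
Maximizing separately over $d(x)$ and $\|x\|$ gives
$$G(x)\le LN\Big(\frac{324B^2}{\kappa-1}+\eta^2\Big)\le\frac N{2C}.$$
An $(L,C)$-gain algorithm run with $\epsilon=1/(4C)$ would distinguish the two cases of (F1). □

**Corollary 5.1** *Let $\varphi$ be nondecreasing with $\varphi(\kappa)=o(\kappa)$. Unless P = NP, no polynomial time algorithm for sparse least squares always returns $\alpha$ with*
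$$\|A\alpha-y\|^2\le\min_{\|\bar\alpha\|_0\le N}\|A\bar\alpha-y\|^2+\epsilon,\qquad\|\alpha\|_0\le\varphi(\kappa)N.$$
*Here $\kappa$ may be the condition number of $A^TA$ or any of its restricted condition numbers. The same holds for bounded-error randomized algorithms unless NP ⊆ BPP.*

*Proof.* Choose $\kappa$ so that $\kappa-1$ is a perfect square and $\max(1,\varphi(\kappa))\le c\kappa$. Then (7) is a rational least squares objective. Apply the reduction above with $C=1$ and $L=c\kappa$. □

## 6 Additional lower bounds for the approximation error

The theorems of Natarajan and Zhang permit a constant multiple of the best error. Theorem 5.1 does not cover this case, since the best error in (7) can be much larger than the best gain. The next two results do. Their proofs are in Appendix A.

**Theorem 6.1** *Fix $L,C\ge1$ and $r>LC$. Unless P = NP, there is no polynomial time $(L,C)$-error algorithm for instances with $\rho(H)\le r$.*

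Together with Corollary 4.1, this places the threshold exactly at $LC=r$ when $L>1$.

The instances used for Theorem 6.1 have large top eigenvalues. These can be removed at a logarithmic cost.

**Theorem 6.2** *There is an absolute constant $c>0$ with the following property. Fix $L,C,\kappa\ge1$ with $LC\log^2(2L)\le c\kappa$. Unless P = NP, there is no polynomial time $(L,C)$-error algorithm for instances with $\kappa(H)\le\kappa$.*

## 7 Relationship among the bounds

Table 1 collects the results.

Table 1: Trade-offs for fixed parameters with $L>1$ and $C\ge1$

| criterion | assumption | polynomial time | NP-hard |
|---|---|---|---|
| gain | $\kappa(H)\le\kappa$ | $LC>\kappa$ | $LC\le c\kappa$ |
| error | $\rho(H)\le r$ | $LC>r$ | $LC<r$ |
| error | $\kappa(H)\le\kappa$ | $LC>\kappa$ | $LC\log^2(2L)\le c\kappa$ |

For $0<\delta\le1$, the analysis of forward selection in [Zhang, 2002] gives error $(1+\delta)^2\Delta R(\bar\alpha)$ after a number of steps of order $\delta^{-2}\rho_SN\log(\Delta R(0)/\Delta R(\bar\alpha))$. Theorem 4.2 attains $\Delta R(\bar\alpha)$ itself with $(1+o(1))\rho_SN$ terms as $\rho_S\to\infty$. Since $\rho_S\le\rho$, Theorem 6.1 shows that the leading constant 1 cannot be lowered unless NP ⊆ BPP.

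With exactly $N$ terms, forward selection obtains a fraction $1-e^{-1/\rho}$ of the best gain [Das and Kempe, 2011]. This fraction is at least of order $1/\kappa$. Theorem 5.1 with $L=1$ shows that no polynomial time method improves that order unless P = NP.

Our proof says nothing about the Small-Set Expansion hypothesis itself. The matrix $I-P$ need not be a graph Laplacian, and $W$ may contain very sparse vectors of mixed sign even in the negative case. Inequality (8) controls only the sum of the coordinates, which is all that the regression problem requires.

## 8 Summary

Unless P = NP, matching the best $N$-term solution in polynomial time requires $\Theta(\kappa N)$ terms in the worst case. For Natarajan's parameter and $L>1$, the trade-off between sparsity and error has the exact threshold $LC=\rho$.

We have not determined the best constant in Theorem 5.1, nor whether the factor $\log^2(2L)$ in Theorem 6.2 is needed. The degree of the polynomial running time of our reductions depends on the fixed parameters, so the theorems do not address sparsity factors that grow with $n$. They also leave open the same questions for a prescribed nonlinear kernel, such as the Gaussian kernel.

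## A Proofs of Theorems 6.1 and 6.2

Both objectives below are nonnegative. An $(L,C)$-error algorithm therefore gives $R(\alpha)\le CR(\bar\alpha)+\epsilon$ for every $N$-sparse $\bar\alpha$. For $f\in\mathbb R^\Sigma$, write $(\pi_ef)(b)=\sum_{a:\pi_e(a)=b}f(a)$.

*Proof of Theorem 6.1.* Take an instance of (F2) with $N$ vertices and degree $D$. Give each vertex a vector $x_u\in\mathbb R^\Sigma$, with sum $t_u$ and support size $\ell_u$. For small $w>0$, put $\theta=1-1/r-2w>0$ and
$$R(x)=\frac\theta D\sum_{e=(u,v)}\|\pi_ex_u-x_v\|^2+\frac{\|x\|^2}r+w\sum_u(t_u-1)^2+w\Big(\sum_u(t_u-1)\Big)^2.$$
Then $H$ has unit diagonal and $H\succeq I/r$, so $\rho(H)\le r$. A satisfying labeling gives an $N$-sparse vector with $R=N/r$.

Suppose instead that the label cover instance has value at most $s$. Let $\|x\|_0\le LN$ and $R(x)\le N$. Call an edge *consistent* if the supports at its ends contain a pair of labels that satisfies it.

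At most a fraction $2Ls^{1/3}$ of the edges have an endpoint with $\ell_u>s^{-1/3}$. A random choice of labels from the supports satisfies each other consistent edge with probability at least $s^{2/3}$. So the fraction of consistent edges is at most $\zeta^2:=(2L+1)s^{1/3}$.

Call a vertex *good* if at most $\zeta D$ of its edges are consistent. All but at most $\zeta N$ vertices are good. The last two terms of $R$ are each at most $N$, and hence
$$\sum_{u\text{ good}}t_u\ge N\Big(1-\zeta-\sqrt{\zeta/w}-1/\sqrt{wN}\Big).$$

On an edge that is not consistent, $\pi_ex_u$ and $x_v$ have disjoint supports. Thus $\|\pi_ex_u-x_v\|^2\ge t_u^2/\ell_u+t_v^2/\ell_v$, where $0/0=0$. Also $\|x_u\|^2\ge t_u^2/\ell_u$. Therefore
$$R(x)\ge(1-2w-\zeta)\sum_{u\text{ good}}\frac{t_u^2}{\ell_u}\ge\frac{1-2w-\zeta}{LN}\Big(\sum_{u\text{ good}}t_u\Big)^2.$$

Choose first $w$ and then $s$ small, and make $N$ large by taking disjoint copies. For any prescribed $\eta>0$, every $LN$-sparse vector then has $R(x)\ge(1-\eta)N/L$. Since $1/L>C/r$, the two cases are separated. □

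*Proof of Theorem 6.2.* We evaluate the sums in $\pi_e$ along binary trees, which keeps the operator norm bounded.

Take an instance of (F2) with edge set $E$. For each edge $e$, build a balanced binary tree on every nonempty set $\pi_e^{-1}(b)$, and join their roots by another balanced binary tree. Every path from the root to a leaf has at most $h=2\lceil\log_2|\Sigma|\rceil+1$ nodes.

Give each node a variable. Let $f_e\in\mathbb R^\Sigma$ be the vector of leaf values. Let $g_e(b)$ be the value at the root of the subtree on $\pi_e^{-1}(b)$, or zero if that set is empty. The *tree equations* require the root to equal 1 and each inner node to equal the sum of its children. Let $\tau_e$ be their vector of residuals.

Draw $e=(u,v)$ uniformly. Independently, draw a uniform edge $e'$ at $u$ and a uniform edge $e''$ at $v$. Define
$$Q(x)=|E|\;\mathbb E\big[\|\tau_e\|^2+\|f_e-f_{e'}\|^2+\|g_e-g_{e''}\|^2\big],\qquad R(x)=Q(x)+\frac{10}{\kappa-1}\|x\|^2.$$

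Each tree equation has at most three variables, and each variable is in at most two tree equations. So the quadratic part of the first term of $Q$ has norm at most 6. The other two terms have norm at most 2 each. Hence $\kappa(H)\le\kappa$.

Let $N=h|E|$. A satisfying labeling gives a vector that is 1 along one root-to-leaf path in each tree and 0 elsewhere. It is $N$-sparse and has $R\le10h|E|/(\kappa-1)$.

Conversely, put $\ell=8Lh$, and suppose that $\|x\|_0\le LN$ and $Q(x)<|E|/(224\ell)$. Each of $e,e',e''$ is uniformly distributed. By Markov's inequality, both of the following hold with probability at least $1/2$:

- each of the three trees has at most $\ell$ nonzero variables;
- the expression in brackets is less than $1/(28\ell)$.

On this event the three residual vectors have at most $7\ell$ nonzero entries in total. The sum of their 1-norms is therefore less than $1/2$. Adding the tree equations gives
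$$\|\pi_ef_{e'}-g_{e''}\|_1<\tfrac12<\mathbf 1^Tg_{e''}.$$
So the supports of $\pi_ef_{e'}$ and $g_{e''}$ meet.

Now let each left vertex choose a random incident edge $e'$ and a random label in the support of $f_{e'}$. Let each right vertex do the same with $g_{e''}$. Use any label when the support is empty. The expected fraction of satisfied edges is at least $1/(2\ell^2)$.

Since $h=O(\log(1/s))$, we may take $s=(2L)^{-c_1}$ for a large absolute constant $c_1$, so that $s<1/(2\ell^2)$ and $h=O(\log(2L))$. On instances of value at most $s$, every $LN$-sparse vector then has $R(x)\ge|E|/(1792Lh)$. The ratio between the two cases is at least $(\kappa-1)/(17920Lh^2)$. This exceeds $2C$ when $c$ is small enough. □
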